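# Maximum-Profit Routing with Multiple Vehicles per Site: An Approximation Scheme for Fixed Capacity and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum-Profit Routing Problem with Multiple Vehicles per Site (MPRP-M), a capacitated fleet collects goods within time windows so as to maximize reward minus travel cost. We give a randomized polynomial-time approximation scheme for this difference, with no assumption on the profit margin. It applies in Euclidean space of fixed dimension when the capacity $Q$ is a fixed integer, the quantities are integers, and every window has at least a fixed positive length. A second scheme allows arbitrary prices in doubling metrics of polynomial spread, provided that window lengths are at least a fixed fraction of the diameter.

We also prove lower bounds in the plane. If a visited site must be emptied by a single vehicle, it is NP-hard to achieve a ratio of $o(\sqrt Q/\log^4 Q)$. If windows may be arbitrarily short, the best ratio is $\Theta(Q)$ unless NP $\subseteq$ BPP. If $Q$ is part of the input, no finite ratio is possible unless P = NP.

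## 1 Introduction

We are given a depot $o$ and $n$ *sites* in a metric space with distance $d$. Site $S_i$ holds an integer quantity $q_i$ of a product, pays a price $p_i\ge 0$ per unit, and is open during a time window $[s_i,e_i]\subseteq[0,T]$. There are $m$ vehicles of integer capacity $Q$. They travel at unit speed, may wait, and start and finish at the depot. The *profit* of a route is the value of what it collects minus its length. We look for routes of maximum total profit, denoted OPT.

In the Maximum-Profit Routing Problem (MPRP) [9], at most one vehicle visits each site. In MPRP-M [8], several vehicles may share the supply of a site. The setting of [8] is the Euclidean plane with *unit prices*, that is, $p_i=1$. Applications include public transportation and for-profit waste collection.

The difficulty is that reward and cost may almost cancel. A solution that collects the optimal reward along routes only $1+\epsilon$ times too long can lose money. Hence approximation schemes for cost or for reward do not yield one for profit.

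We impose no opening hours at the depot. Hours $[0,T]$ can be modelled by intersecting the window of $S_i$ with $[d(o,S_i),\,T-d(o,S_i)]$, and our conditions on window lengths then refer to the intersections. The lower bounds hold under either convention. Input numbers are rational, and $m$ is given in unary. The *diameter* of an instance is the largest distance among the sites and the depot. The *spread* $\Delta$ is the diameter divided by the smallest nonzero distance.

### 1.1 Related work

Armaselu and Daescu [9] introduced MPRP and stated ratios of order $\log T$, assuming that travel costs are small compared with the quantities. Armaselu then considered time-varying supply [7] and multiple vehicles per site [8]. The latter paper states a ratio of about $44\log T$ for MPRP-M without repeating the assumption on costs. It asks for randomized algorithms and for lower bounds.

With arbitrary prices, one vehicle per site and no windows, the problem is known as the capacitated profitable tour problem [6]. Archetti et al. [5] showed that splitting can double the reward in capacitated team orienteering. Angelelli et al. [4] studied tours with profits on special graphs. For trees instead of tours, Feigenbaum, Papadimitriou and Shenker [13] showed that prize minus cost has no constant-factor approximation unless P = NP.

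More is known about minimizing cost. Haimovich and Rinnooy Kan [15] gave a polynomial-time approximation scheme (PTAS) in the plane for fixed capacity. Later work covers growing capacities [1] and, in quasi-polynomial time, doubling metrics [18]. Chan, Jiang and Jiang [12] gave a PTAS for length plus penalties in doubling metrics. For maximizing reward alone with one vehicle and arbitrary windows, Zhao and Xiao [23] obtained the conditionally tight ratio $O(\sqrt{\log n/\log\log n})$.

For fixed $Q$, MPRP-M is an instance of weighted $Q$-set packing, which gives a ratio linear in $Q$ [22]. We know of no better earlier guarantee on profit that holds without a margin assumption.

### 1.2 Our contributions

For fixed $Q$ and integer quantities, we obtain expected profit at least $(1-\epsilon)\mathrm{OPT}$ in two settings. No capacity, window or fleet limit is violated.

- **Arbitrary prices, bounded doubling dimension** (Theorem 1). Each window must be at least a fixed fraction of the diameter long, which includes having no windows. The time is polynomial in the input size and $\Delta$.
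- **Unit prices, Euclidean space of fixed dimension** (Theorem 2). Each window must have at least a fixed positive length. The time is polynomial in the input size, whatever $T$ and $\Delta$ are.

We then show that these restrictions cannot simply be dropped.

- If each visited site must be emptied by one vehicle, the planar problem is NP-hard to approximate within $\Omega(\sqrt Q/\log^4Q)$, even with long windows (Theorem 3). Thus sharing sites changes the approximability.
- With arbitrarily short windows, the best ratio in the plane is $\Theta(Q)$ unless NP $\subseteq$ BPP (Theorem 4). The instances have $T=Q+1$. They also show that, unless P = NP, the $O(\log T)$ ratio stated in [8] cannot hold without an additional assumption.
- Unless P = NP, there is no finite ratio for unbounded $Q$ (Theorem 5). With arbitrary prices, the problem is APX-hard if either the dimension or the spread is unrestricted (Theorem 6).

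The schemes rest on a sparsity property: near any point, an optimal solution has only a bounded number of routes of each scale. We deduce that the goods can be placed in a linear order in which only logarithmically many routes of a near-optimal solution cross any position. Such solutions can be approximated without ever moving a site, so the cancellation does no harm.

We borrow the radial bound of [15], random hierarchical partitions [10, 21], color-coding [3], and the separation of weights into bands used for matchings in [14].

Sections 2 and 3 give the two schemes. Sections 4 and 5 prove the lower bounds, and Section 6 lists open problems.

## 2 MPRP-M in Doubling Metrics

Assume that every ball can be covered by $2^\kappa$ balls of half its radius. Let $\lambda$ be the length of the shortest window, and assume that $\lambda$ is at least $\eta$ times the diameter, where $0<\eta\le1$. In Sections 2 and 3, hidden constants may depend on $Q,\kappa,\eta,\epsilon$. We take $1/\epsilon$ to be an integer larger than 4.

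For fixed routes, the best pickups solve a transportation problem with integer capacities, so they may be taken integral. We therefore replace $S_i$ by $\min\{q_i,mQ\}$ *units*, each with the location, price and window of $S_i$.

A *load* is a nonempty set $A$ of at most $Q$ units that one vehicle can collect on time. Let $\ell(A)$ be the length of its shortest feasible tour. Its profit is the sum of its prices minus $\ell(A)$. A second visit to the same site can always be skipped. Hence OPT is the largest profit of at most $m$ disjoint loads.

All loads can be listed in polynomial time. In the Euclidean case, each feasibility test and each profit involves a bounded number of square roots. Signs can then be decided, and positive profits approximated within a factor $1+\epsilon$, in polynomial time. We ignore this last error below.

Let $w$ be the largest profit of a load. We may assume $w>0$, and then $w\le\mathrm{OPT}$. Fix an optimal solution $\mathcal O$ in which every load has positive profit.

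*Pad* each load to exactly $Q$ units by adding dummy units at the depot. The *span* of a load is the diameter of its padded version. Put
$$r(u)=d(o,u),\qquad \mathrm{rad}(A)=\frac2Q\sum_{u\in A}r(u).$$

**Lemma 1.** (a) Every load satisfies
$$\mathrm{rad}(A)+\mathrm{span}(A)/Q\ \le\ \ell(A)\ \le\ \mathrm{rad}(A)+(Q+1)\,\mathrm{span}(A).$$
(b) Any $Q$ or fewer units at pairwise distance at most $\lambda/Q$ can be collected in any order of nondecreasing opening times.

*Proof.* For all units $u,v$ of the padded load, $\ell(A)\ge r(u)+d(u,v)+r(v)$. Average this over the $Q^2$ ordered pairs. If $a,b$ realize the span, then $d(a,v)+d(b,v)\ge\mathrm{span}(A)$ for each $v$. So the distances sum to at least $Q\cdot\mathrm{span}(A)$, which gives the lower bound.

Each of the two depot legs has length at most $\mathrm{rad}(A)/2+\mathrm{span}(A)$. There are at most $Q-1$ other legs, each of length at most $\mathrm{span}(A)$. This gives the upper bound.

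For (b), collect the $j$-th unit $(j-1)\lambda/Q$ time units after it opens. ∎

The next lemma is where sharing sites is essential.

**Lemma 2.** For each $\rho\ge1$ there is a constant $K(\rho)$ with the following property. For every location $x$ and every $\sigma>0$, at most $K(\rho)$ loads of $\mathcal O$ have span in $[\sigma,2\sigma)$ and a unit within distance $\rho\sigma$ of $x$.

*Proof.* We may assume that $\sigma$ is at most the diameter. Put $\delta=\eta\sigma/(2Q(Q+1))$, so that $\delta\le\lambda/Q$. The padded loads in question lie in the ball of radius $(\rho+2)\sigma$ around $x$. Partition this ball into $C\le(c\rho Q^2/\eta)^\kappa$ cells of diameter at most $\delta$, where $c$ is an absolute constant.

Assign to each padded load the vector in $\mathbb Z_Q^C$ that counts its units in each cell modulo $Q$. By [2, Theorem 1.1], every sequence of more than $K(\rho):=Q(1+C\ln Q)$ elements of $\mathbb Z_Q^C$ has a nonempty subsequence with sum zero. So if the lemma fails, there are $t\ge1$ such loads that together have a multiple of $Q$ units in every cell.

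Regroup these units into $t$ groups of size $Q$, each inside one cell. Remove the dummies and discard empty groups. By Lemma 1(b), the remaining groups are loads. The reward and the sum $R$ of the radial terms are unchanged, and no additional vehicle is used.

By Lemma 1(a), the old length was at least $R+t\sigma/Q$. The new length is at most $R+t(Q+1)\delta\le R+t\sigma/(2Q)$. This contradicts optimality. ∎

We now order the units, using a theorem of Talwar [21]. In polynomial time one can sample partitions $\mathcal P_i$ of the locations into *clusters* such that:

- $\mathcal P_{i-1}$ refines $\mathcal P_i$, and each cluster has $2^{O(\kappa)}$ children;
- clusters of $\mathcal P_i$ have diameter at most $2^{i+1}$;
- $\mathcal P_i$ separates $x$ from $y$ with probability at most $c_\kappa d(x,y)/2^i$.

We let $i$ range over all integers, with singletons at low levels and a single cluster at high levels.

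Order the locations by a depth-first traversal of this hierarchy that always enters a child with the most locations first. List the units at each location consecutively. The units of every cluster then form an interval.

A *cut* is a gap between consecutive units. A load *crosses* a cut if it has units on both sides. The *width* of a family of loads is the largest number of its members that cross one cut.

A load has *class* $j$ if its span lies in $[2^j,2^{j+1})$. Let $g$ be the least positive integer with $2^g\ge2c_\kappa Q/\epsilon$. A load of class $j$ is *intact* if its units lie in one cluster of $\mathcal P_{j+g}$.

Let $i_0$ be the largest integer such that
$$\delta_0:=2^{i_0+1}\le\min\Big\{\frac\lambda Q,\ \frac{\epsilon w}{m(Q+1)}\Big\}.$$
A load is *local* if its units lie in one cluster of $\mathcal P_{i_0}$. In particular, loads of span zero are local. Let $\mathcal O'$ consist of the intact loads of $\mathcal O$ that are not local.

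**Lemma 3.** (a) There is a family $\mathcal L$ of profitable loads, of width at most 1, such that $\mathcal O'\cup\mathcal L$ is a feasible solution with expected profit at least $(1-2\epsilon)\mathrm{OPT}$.

(b) Each cut is crossed by $O(1)$ loads of $\mathcal O'$ of any one class.

*Proof.* A load of class $j$ fails to be intact with probability at most $Qc_\kappa2^{j+1}/2^{j+g}\le\epsilon$. Dropping the nonlocal loads that fail therefore costs at most $\epsilon\,\mathrm{OPT}$ in expectation.

In each cluster of $\mathcal P_{i_0}$, list the units of the local loads in our order. Divide this list into consecutive groups with the same sizes as the old loads. These groups are loads by Lemma 1(b), and together they have width at most 1.

If $r$ is the distance from the depot to the cluster, each old load had length at least $2r$. Each new one has length at most $2r+(Q+1)\delta_0$. The total loss is at most $m(Q+1)\delta_0\le\epsilon\,\mathrm{OPT}$. Taking the profitable new loads as $\mathcal L$ proves (a).

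For (b), let $x$ be the unit just before the cut. If an intact load of class $j$ crosses the cut, its cluster in $\mathcal P_{j+g}$ contains $x$. Thus its units are within distance $2^{j+g+1}$ of $x$. By Lemma 2 there are at most $K(2^{g+1})$ such loads. ∎

It remains to compete with solutions of small width.

**Lemma 4.** Suppose we are given an ordered ground set, a list of subsets of size at most $Q$ with positive weights, and integers $m,h\ge1$. Let $\mathcal G$ be a heaviest family of at most $m$ disjoint listed sets with width at most $h$. In time $2^{O(h)}$ times a polynomial, we can find at most $m$ disjoint listed sets with at least $1-4\epsilon$ times the weight of $\mathcal G$.

*Proof.* Put $\beta=Q/\epsilon$, and give a set of weight $y$ the rank $\lfloor\log_\beta y\rfloor$. We try every residue modulo $1/\epsilon$ and delete the sets whose rank has that residue. For some residue, $\mathcal G$ loses at most an $\epsilon$ fraction of its weight.

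The remaining ranks form *bands* of consecutive values. Weights within a band differ by a factor of at most $\beta^{1/\epsilon}$. Weights in different bands differ by a factor of at least $\beta$.

Let $L=\lceil h\beta^{1/\epsilon}/\epsilon\rceil$. Call a family of disjoint sets *segmented* if the ground set can be divided into intervals so that each set lies in one interval and each interval contains at most $L$ sets.

Consider the sets of $\mathcal G$ in one band, sorted by their last elements. Cut after every $L$-th last element and delete the sets crossing these cuts. This deletes at most an $h/L$ fraction of the sets, and so at most an $\epsilon$ fraction of their weight. What remains is segmented.

Next we compute, for each band and each $t\le m$, a heaviest segmented family of $t$ sets.

1. For each interval and each $t'\le L$, find the heaviest $t'$ disjoint sets of the band inside it. By [3], one can construct $2^{O(QL)}$ times polynomially many colorings with $QL$ colors, such that any $QL$ or fewer elements receive distinct colors in one of them. For each coloring, use dynamic programming over the set of used colors and the number of chosen sets.
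2. Combine intervals by dynamic programming over prefixes of the ground set and the number of chosen sets.

A further dynamic program divides the allowance of $m$ sets optimally among the bands. The selected sets have at least $(1-\epsilon)^2$ times the weight of $\mathcal G$.

Sets selected in different bands may intersect. Discard every selected set that meets a selected set of a heavier band. A set of weight $y$ meets at most $Q$ selected sets in each lighter band. It therefore causes a loss of at most
$$Qy\sum_{k\ge1}\beta^{-k}\le2\epsilon y.$$
The survivors are disjoint, and $(1-\epsilon)^2(1-2\epsilon)\ge1-4\epsilon$. ∎

The algorithm lists the profitable loads, samples the order, and applies Lemma 4 with profits as weights. At most $\log_2\Delta+2$ classes occur. By Lemma 3, we may take $h=O(\log 2\Delta)$. After rescaling $\epsilon$, we obtain our first result.

**Theorem 1.** *Fix $Q$, $\kappa$, $\eta>0$ and $\epsilon>0$. Consider MPRP-M with integer quantities and arbitrary prices in a metric of doubling dimension at most $\kappa$, where each window is at least $\eta$ times the diameter long. A randomized algorithm finds a feasible solution of expected profit at least $(1-\epsilon)\mathrm{OPT}$, in time polynomial in the input size and the spread $\Delta$.*

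By Markov's inequality, the best of $t$ independent runs has profit at least $(1-2\epsilon)\mathrm{OPT}$ with probability at least $1-2^{-t}$.

## 3 MPRP-M in Euclidean Space

We now remove the dependence on $\Delta$ for unit prices in Euclidean space of fixed dimension. Place the depot at the origin, and assume $\lambda\ge\eta$ for a constant $0<\eta\le1$.

A site $x$ with $|x|\ge Q/2$ belongs to no profitable load, so we delete all such sites. The diameter is then less than $Q$, and Section 2 applies with $\eta/Q$ in place of $\eta$.

The new step is a bound that holds for all large scales at once. If profitable routes of many different scales meet near a point, they contain sites that are almost collinear with that point and the depot. Those sites form a load with profit larger than $w$.

**Lemma 5.** For every site $x$ and every $\sigma\ge w$, only $O(1)$ loads of $\mathcal O$ have span at least $\sigma$ and a unit within distance $\sigma$ of $x$.

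*Proof.* Group these loads by the ranges $[2^j\sigma,2^{j+1}\sigma)$, $j\ge0$, containing their spans. By Lemma 2, each range contains at most $K(1)$ of them. It suffices to bound the number of occupied ranges.

Put $\theta=\eta/(8Q)$. Only $O(1)$ ranges meet $[\theta,Q]$, so consider just the loads of span less than $\theta$.

Each of these has exactly $Q$ units. Otherwise its padded version contains the depot, its length is at most $Q\theta\le1/8$, and its profit is at least $7/8$. This is impossible because $w\le\sigma<\theta$.

Let $D_0\ge\sigma$ be the smallest of their spans. The corresponding load has length at most $2|x|+(Q+3)D_0$ and profit at most $w\le D_0$. Hence $Q-2|x|\le(Q+4)D_0$. Put $a=(Q+6)D_0$.

Take any of the loads. Let $D$ be its span and let $z$ be one of its units within distance $\sigma$ of $x$. It has a unit $y$ with $D/2\le|y-z|\le D$. Since the load is profitable, $|y|+|y-z|+|z|<Q$. Therefore
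$$|y|+|y-x|-|x|\ \le\ Q-2|x|+2\sigma\ \le\ a. \tag{1}$$
If $D\ge4\sigma$, then also $D/4\le|y-x|\le2D$.

Suppose that the number of occupied ranges exceeds a sufficiently large constant. Since $a=O(D_0)$, we can choose $Q^2$ loads whose spans are at least $16Qa$ and differ pairwise by factors of at least 32. Their units $y$ are at distance at least $4Qa$ from $x$, and these distances differ pairwise by factors of at least 4.

Sort these units by distance from $x$. By the Erdős–Szekeres theorem, there is a subsequence $y_1,\dots,y_Q$ with monotone opening times. Writing $t_j=|y_j-x|$, we have
$$t_1\ge4Qa,\qquad t_{j+1}\ge4t_j.$$
The pairwise distances of the $y_j$ are at most $4\theta\le\lambda/Q$. By Lemma 1(b), either the tour $o,y_Q,\dots,y_1,o$ or its reverse is feasible.

We estimate its length. Choose a unit vector $u$ with $\langle x,u\rangle=|x|$. Let $\alpha_j=\langle x-y_j,u\rangle$, and let $b_j$ be the distance from $y_j$ to the line spanned by $u$. Since $|y_j|\ge|x|-\alpha_j$, inequality (1) gives
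$$t_j-a\le\alpha_j\le t_j,\qquad |y_j|\le|x|-\alpha_j+a,\qquad b_j^2=t_j^2-\alpha_j^2\le2at_j.$$
It follows that $\alpha_{j+1}-\alpha_j\ge t_{j+1}/2$ and $(b_j+b_{j+1})^2\le\frac92at_{j+1}$. Thus
$$|y_{j+1}-y_j|\le\alpha_{j+1}-\alpha_j+\frac{(b_j+b_{j+1})^2}{2(\alpha_{j+1}-\alpha_j)}\le\alpha_{j+1}-\alpha_j+\tfrac92a.$$
Summing, the tour has length at most
$$2|x|-2\alpha_1+2a+\tfrac92(Q-1)a\ \le\ Q-2t_1+\tfrac92Qa\ <\ Q-3Qa.$$
It collects $Q$ units, so its profit exceeds $3Qa>w$. This contradicts the definition of $w$. ∎

**Lemma 6.** The family $\mathcal O'$ has width $O(\log(2nm))$.

*Proof.* A load of $\mathcal O'$ of class $j$ is intact and not local, so $j+g>i_0$. Since $w\le Q$ and $\lambda\ge\eta$, we have $\delta_0=\Omega(w/m)$. The loads of $\mathcal O'$ with span less than $w$ therefore occupy $O(\log 2m)$ classes. By Lemma 3(b), they have width $O(\log 2m)$.

Call the other loads of $\mathcal O'$ *long*. A load *leaves* a cluster if it has units both inside and outside it. We claim that only $O(1)$ long loads leave any cluster $Y\in\mathcal P_i$.

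Pick a site $x\in Y$ and put $\sigma=\max\{w,2^{i+1}\}$. Lemma 5 bounds the leaving loads of span at least $\sigma$. Any other long leaving load has class $j\le i$, and $j+g>i$ because it is intact. By Lemma 2 there are at most $gK(2^g)$ of those. This proves the claim.

Now fix a cut, and let $v$ be the location of the first unit after it. The locations before $v$ form the union of the earlier siblings of the clusters containing $v$. A cluster with an earlier sibling has at most half the locations of its parent. Hence this union consists of $O(\log 2n)$ clusters.

A long load crossing the cut leaves either one of these clusters or the singleton cluster $\{v\}$. So $O(\log 2n)$ long loads cross the cut. ∎

We can therefore run the algorithm of Section 2 with $h=O(\log(2nm))$. This establishes the following.

**Theorem 2.** *Fix $Q$, $\eta>0$, $\epsilon>0$ and the dimension. Consider Euclidean MPRP-M with unit prices, integer quantities and windows of length at least $\eta$. A randomized polynomial-time algorithm finds a feasible solution of expected profit at least $(1-\epsilon)\mathrm{OPT}$, for any horizon and any number of vehicles.*

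## 4 MPRP with All-or-Nothing Pickups

In this section, a vehicle that visits a site must take its whole supply, as in the formulation of [7]. We work in the plane with unit prices.

Chan [11] proved that, for large fixed $k$, it is NP-hard to approximate maximum independent set in graphs of maximum degree $k$ within $\Omega(k/\log^4k)$. Take such a graph with $N$ vertices, and color it greedily with colors $1,\dots,\chi$, where $\chi=k+1$. We represent vertices by lines and edges by sites where the lines meet.

**Quantities.** Put
$$\phi=2\chi+3,\qquad A=(k+2)\phi+\chi+1,\qquad Q=2A+k\phi=\Theta(k^2).$$
A vertex $v$ of color $F$ gets two *anchor* sites $a_v$ and $c_v$, with quantities $A+F$ and $A-F$. All other sites are *fillers* with quantity $\phi$.

We determine which sets of sites have total quantity exactly $Q$. Three anchors exceed $Q$. Modulo $\phi$, we have $Q\equiv2\chi+2$, while a set with at most one anchor has residue in $\{0,\dots,2\chi+1\}$. With two anchors, their deviations from $A$ must sum to a multiple of $\phi$, and hence to zero. Thus a full vehicle visits exactly $k$ fillers and two anchors $a_v,c_{v'}$, where $v$ and $v'$ have the same color.

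**Fillers.** Give each vertex $v$ of color $F$ a line $L_v$ with equation $x=(F/\chi)y+j_v$. Choose the integers $j_v\in[0,N^2]$ greedily so that the lines are distinct and no three are concurrent.

For each edge $vv'$, place a filler at $L_v\cap L_{v'}$. Add private fillers at integer heights of size $O(N+k)$, avoiding all other lines, until each line has exactly $k$ fillers.

Scale and translate this arrangement so that all fillers lie within $\xi=10^{-4}$ of $z=(Q/2-1/8,\,0)$. The depot is the origin. Since the coordinates have polynomially bounded denominators, there is a number $\mu\le\xi$ with $\mu=1/\mathrm{poly}(N)$ such that:

- distinct parallel lines are at least $\mu$ apart;
- each filler is at least $\mu$ away from every line that does not contain it.

Put $\gamma=\mu^2/4$.

**Anchors.** Fix a color, and let $u$ be a unit vector along its lines. Define
$$f^-(x)=|x|-\langle u,x\rangle,\qquad f^+(x)=|x|+\langle u,x\rangle.$$
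The level curves of these functions are parabolas with focus at the depot.

The triangle with corners $o$, $z-\tau u$ and $z+\tau u$ has perimeter between $2|z|+2\tau$ and $2|z|+4\tau$. So for some $\tau\in[1/20,1/8]$ its perimeter is $Q-\gamma$. This perimeter equals $f^-(z-\tau u)+f^+(z+\tau u)$.

The direction $u$ is within $45^\circ$ of vertical. Hence $|\langle u,x\rangle|\le0.8|x|$ whenever $|x-z|\le1/4$. In this disk, both functions are 2-Lipschitz and are monotone along $u$ with slope at least $1/5$ in absolute value.

Each line $L_v$ of this color passes within $\xi$ of both $z-\tau u$ and $z+\tau u$. It therefore contains points $a_v$ and $c_v$, within $11\xi$ of these two points respectively, such that
$$f^-(a_v)=f^-(z-\tau u),\qquad f^+(c_v)=f^+(z+\tau u).$$
Place the anchors there. For any two vertices $v,v'$ of this color, possibly equal, we get
$$|a_v|+\langle u,c_{v'}-a_v\rangle+|c_{v'}|=Q-\gamma. \tag{2}$$
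Finally, let $m=N$ and give every site the window $[0,2Q]$.

**Lemma 7.** A profitable route collects exactly $a_v$, $c_v$ and the fillers on $L_v$, for some vertex $v$. For each $v$, the best such route has profit $\gamma$. Every other set of sites gives profit at most $-\gamma$.

*Proof.* All sites are within $1/4$ of $z$, so every nonempty route has length at least $Q-3/4$. A vehicle that is not full thus loses at least $1/4$.

The fillers on $L_v$ lie between $a_v$ and $c_v$. By (2), visiting these sites along the line gives length $Q-\gamma$, and no tour through $a_v$ and $c_v$ is shorter.

Now consider any full route, oriented so that $a_v$ precedes $c_{v'}$. Suppose that a filler $y$ comes before $a_v$. The vector $y-a_v$ is within $12\xi$ of $\tau u$. So this leg exceeds $|a_v|$ by at least
$$|y-a_v|-\frac{|\langle a_v,\,y-a_v\rangle|}{|a_v|}\ \ge\ 0.2\tau-24\xi\ >\ 2\gamma.$$
The same estimate applies to a filler after $c_{v'}$.

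Suppose instead that the part from $a_v$ to $c_{v'}$ contains a site $y\notin L_v$, possibly $c_{v'}$ itself. Then $y-a_v$ has length at most 1 and a component of size at least $\mu$ orthogonal to $u$. Hence
$$|y-a_v|-\langle u,y-a_v\rangle\ge\mu^2/2=2\gamma.$$
In each of these cases, (2) shows that the route has length at least $Q+\gamma$. ∎

Round the anchors to a rational grid of spacing $1/\mathrm{poly}(N)$, moving each by at most $\gamma/100$. The profitable sets of sites stay the same, and their best profits now lie in $[\gamma/2,2\gamma]$. Two of them intersect exactly when their vertices are adjacent. A ratio $\varrho$ for profit thus gives a ratio $4\varrho$ for independent set.

**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many fixed $Q$, planar MPRP with all-or-nothing pickups is NP-hard to approximate within $c\sqrt Q/\log^4Q$. This holds with unit prices, integer quantities, polynomial spread and all windows equal to $[0,2Q]$.*

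Once vehicles may share sites, Theorem 2 applies to these same instances.

## 5 Lower Bounds for MPRP-M

All quantities in this section equal 1. By integrality, the results therefore also hold with one vehicle per site.

### 5.1 Short windows

An instance of $k$-dimensional matching consists of tuples $v_1,\dots,v_N\in\{1,\dots,N\}^k$. We must select as many as possible so that no two agree in any coordinate. For large fixed $k$, this is NP-hard to approximate within $\Omega(k/\log k)$ [16]. It cannot be approximated within $k/13$ unless NP $\subseteq$ BPP [20].

Let $Q=2k+1$, $m=N$, $\nu=1/(8k)$ and $B=100k^2N^2$. Place the depot at the origin. We use columns $l=0,\dots,2k$ with abscissas $x_l=Q/2-(2k-l)\nu$. A site of *height* $y$ in column $l$ is the point $(x_l,\xi y)$, where $\xi=1/\mathrm{poly}(N)$ is sufficiently small.

- For $1\le t\le k$, column $2t-1$ has *element* sites of heights $1,\dots,N$.
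- For $0\le t\le k$, column $2t$ has one *anchor* for each tuple $j$, of height $a_{j,t}$, where
$$a_{j,0}=(N+1-j)B,\qquad a_{j,t}=2v_j(t)-a_{j,t-1}.$$

The number $|a_{j,t}|$ is within $2kN$ of $(N+1-j)B$, so the heights in each column are distinct. The *route of tuple $j$* visits its anchors and its elements $v_j(1),\dots,v_j(k)$ from left to right.

For a sequence of heights $y=(y_0,\dots,y_{2k})$, put
$$E(y)=\frac{y_0^2}{2x_0}+\sum_{l=1}^{2k}\frac{(y_l-y_{l-1})^2}{2\nu}+\frac{y_{2k}^2}{2x_{2k}}.$$
Let $E_j$ be its value on the route of tuple $j$. Move the last anchor of tuple $j$ to the left by $\xi^2(E_j+1)/2$.

Consider a tour that visits one site per column in order, has heights $y$, and ends with an anchor of $j$. Expanding the square roots leaves an error of at most $\xi^4\,\mathrm{poly}(N)$. For small $\xi$, its length is therefore within $\xi^2/2$ of
$$Q+\xi^2\big(E(y)-E_j-1\big). \tag{3}$$

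We specify the windows through the *phase* of a visit, defined as its time minus its abscissa, divided by $\xi^2$. At unit speed, the phase never decreases. Let $H=1+\max_jE_j$. Anchors of tuple $j$ accept phases in $[2jH,(2j+1)H]$, and elements accept phases in $[0,(2N+1)H]$.

The route of tuple $j$ is feasible. If it leaves the depot at time $2jH\xi^2$ and never waits, its phase grows by at most $H$ up to its last anchor. It returns before time $Q+1$. By (3), its profit lies in $[\xi^2/2,\,3\xi^2/2]$.

**Lemma 8.** The routes of the tuples are the only profitable routes.

*Proof.* Every nonempty route has length at least $2x_0=Q-1/2$, so a profitable one visits $Q$ sites. The windows in column $l$ lie within $\xi^2\,\mathrm{poly}(N)$ of time $x_l$, while its sites are at least $\xi$ apart. Hence the route visits each column once, from left to right.

Let its last anchor belong to tuple $j$. Since phases never decrease, all its anchors belong to tuples $j'\le j$.

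In $E(y)$, the square of each anchor height has coefficient at least 1. All other terms together have absolute value at most $40k^2N^2B$. For $j'<j$ we have $a_{j',t}^2-a_{j,t}^2\ge B^2$. If such an anchor is used, then
$$E(y)-E_j\ge B^2-80k^2N^2B\ge2,$$
and the route is unprofitable by (3).

Otherwise all anchors belong to $j$. Since $v_j(t)$ is the mean of $a_{j,t-1}$ and $a_{j,t}$,
$$E(y)-E_j=\frac1\nu\sum_{t=1}^k\big(y_{2t-1}-v_j(t)\big)^2.$$
This is at least 2 unless the route is that of tuple $j$. ∎

Disjoint profitable routes correspond to matchings, and their profits agree within a factor of 3. This gives the lower bounds below.

For the upper bound, repeatedly take a most profitable load disjoint from those already taken, until $m$ are chosen or no profitable load remains. Each step can be charged with at most $Q$ remaining optimal loads, none of them more profitable: those it meets, or an arbitrary one if it meets none.

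**Theorem 4.** *For fixed $Q$, MPRP-M with integer quantities and arbitrary windows has a polynomial-time $Q$-approximation. For large odd $Q$, it is NP-hard to approximate within $\Omega(Q/\log Q)$, and it cannot be approximated within $\Omega(Q)$ unless NP $\subseteq$ BPP. The lower bounds hold in the plane, with unit prices, unit quantities and $T=Q+1$.*

### 5.2 Unbounded capacity

It is NP-complete to decide whether a connected induced subgraph of the integer grid has a Hamiltonian cycle [17]. Let $v$ be the top vertex of its leftmost column. Any such cycle joins $v$ to the vertex $v'$ directly below it, which we may assume to be present.

Add two points $a,a'$ immediately to the left of $v,v'$, and let $Q$ be the total number of points. A Hamiltonian cycle exists exactly when a path of unit steps from $a$ to $a'$ visits all $Q$ points once.

Translate $a$ to $(0,0)$. Map each point $(i,j)$ to a site at $(R+\xi i,\xi j)$, where $2R=Q-\xi(Q-4/5)$ and $\xi=1/\mathrm{poly}(Q)$ is small. The depot is the origin.

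Since $2R>Q-1$, a profitable route visits all sites. Its length is within $\xi/10$ of
$$2R+\xi\,(i_{\rm first}+i_{\rm last}+\Lambda),$$
where $\Lambda$ is the length of its path through the unscaled points.

The expression in parentheses equals $Q-1$ for a path of unit steps between $a$ and $a'$. Otherwise it is at least $Q-2+\sqrt2$. The profit is positive in the first case and negative in the second.

**Theorem 5.** *If $Q$ is part of the input, it is NP-hard to decide whether $\mathrm{OPT}>0$. This holds in the plane with one vehicle, unit prices, unit quantities and no windows.*

### 5.3 Unbounded dimension or spread

Packing the largest number of vertex-disjoint three-vertex paths in a graph is APX-hard [19]. Given a graph on vertices $1,\dots,N$, where $N\ge3$, number its edges $f=1,2,\dots$. Create a site $z_i$ for each vertex and a site $y_f$ for each edge.

Let $Q=5$, $m=N$ and $R=(5N+2)/2$. For numbers $L_f\ge N$, define the distances between distinct points by
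$$d(z_i,z_j)=|i-j|,\qquad d(y_f,z_i)=L_f+\mathbf 1[i\notin f],\qquad d(y_f,y_{f'})=L_f+L_{f'},$$
$$d(o,z_i)=R,\qquad d(o,y_f)=R+L_f.$$
These satisfy the triangle inequality. Give $z_i$ the price $N+1$ and $y_f$ the price $N+2L_f$.

A nonempty route has length $2R+2\sum L_f+J$, where the sum runs over its edge sites. The integer $J$ counts $|i-j|$ for each leg between $z_i$ and $z_j$, and 1 for each leg between a vertex and an edge not containing it.

A route with at most four sites has profit at most $2-N<0$. A route with five sites, $t$ of them vertex sites, has profit $t-2-J$. If $t=4$ then $J\ge2$, and if $t=5$ then $J\ge4$.

So a route is profitable exactly when $t=3$ and $J=0$. It then alternates along a three-vertex path and has profit 1. Hence OPT is the size of a maximum packing.

With $L_f=N$, the spread is polynomial. With $L_f=N2^f$, the edge sites embed in a line with distortion at most 3, and the vertex sites lie on a line. The whole metric is then a union of three sets of bounded doubling dimension, so its own doubling dimension is bounded.

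**Theorem 6.** *With arbitrary prices, $Q=5$, unit quantities and no windows, MPRP-M is APX-hard on general metrics of polynomial spread. It is also APX-hard on metrics of bounded doubling dimension and exponential spread.*

## 6 Conclusions and Future Work

For fixed capacity, integer quantities and windows that are not too short, Euclidean MPRP-M can be approximated arbitrarily well, however small the profit margin is. Requiring all-or-nothing pickups, allowing very short windows, or leaving the capacity unbounded each rules out such a scheme under standard complexity assumptions.

Our schemes do not cover arbitrary real quantities or the continuously increasing supply of [7, 8]. There, one site can give tiny amounts to an unbounded number of vehicles, and the reduction to loads fails. We leave these versions open.

The exponents in our running times grow quickly with $Q$ and $1/\epsilon$, and it would be interesting to make them independent of both. For all-or-nothing pickups in the plane with long windows, the gap between $\sqrt Q/\log^4Q$ and $Q$ also remains.
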